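\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Level-$k$ Retraining from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of a learning platform may try to anticipate how it will be retrained.
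Zhu, Zrnic and Mendler-D\"unner model such users as level-$k$ thinkers. They prove that
deeper thinking speeds up retraining and leaves its limit unchanged. Their proof tracks
Wasserstein sensitivity through the levels and through their mixture, and invokes the
convergence theorem of performative prediction twice. We give a short, self-contained proof
under the same hypotheses and with the same rate. It compares the losses of two models.
This comparison is linear in the data distribution, so a mixed population is no harder to
treat than a homogeneous one. The resulting inequality gives the existence of the stable
point, its uniqueness, its independence of the mixture, and the rate. We also show that the
same paper's bound on the benefit of coordination is missing a scale factor, and we prove a
corrected bound.
\end{abstract}

\section{Introduction}

A platform that retrains its model learns from people who have already reacted to the
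previous model. Some of them think further ahead. A loan applicant who expects other
applicants to close their unused credit lines may also expect the lender to notice, and
prepare for the scoring rule that comes next.

\citet{zhu} describe this behavior by a hierarchy. Agents at level $1$ respond to the
deployed model. Agents at level $k+1$ respond to the model that would be trained on a
population at level $k$. Their main convergence theorem (Theorem~3 in their paper) covers
every mixture of levels.

\begin{theorem}[Informal; \citealp{zhu}]
Let a share $\alpha_k$ of the agents think at level $k$. If the loss is strongly convex and
smooth, and best responses vary slowly enough with the model, then retraining approaches a
stable point that does not depend on the shares. Each round multiplies the distance to this
point by at most $\sum_k\alpha_kq^k$, for an explicit constant $q<1$.
\end{theorem}

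\subsection{Our contributions}

We prove this theorem in full from one elementary inequality and Banach's fixed-point
theorem. The only earlier proof we know is the original one, which has five steps:
\begin{enumerate}
\item[(i)] Apply Theorem~3.5 of \citet{perdomo} to the level-$1$ population. That theorem
is in turn proved from first-order optimality conditions, a Wasserstein estimate for
expected gradients, and Banach's theorem.
\item[(ii)] Show that the Wasserstein distance is convex under mixtures, by combining
optimal couplings.
\item[(iii)] Compute the Wasserstein sensitivity of every level, and then of the mixture.
\item[(iv)] Apply the theorem of \citet{perdomo} again, now to the mixture. This gives one
stable point for each choice of shares.
\item[(v)] Argue separately that all these stable points coincide.
\end{enumerate}

We replace the argument behind step (i) by a direct comparison of two losses
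(Lemma~\ref{lem:compare}), which needs neither the gradient of a risk nor a first-order
condition. The same few lines apply when one of the two models is trained on a mixture.
Taking the other model to be the level-$1$ stable point then proves the theorem in one
display, in place of steps (ii)--(v). We never bound a Wasserstein distance between
mixtures or show that retraining on the mixture is a contraction. Only one fixed point is
constructed, and this happens before the shares are chosen. The complete proof is in
Appendices~\ref{app:aux} and~\ref{app:main}.

\citet{zhu} also highlight a bound on what agents gain by coordinating (their Theorem~5).
That bound does not hold as printed. In Section~\ref{sec:collective}, which is independent
of our main proof, we state a corrected version and identify when the printed one can fail.

\subsection{Background and related work}

Level-$k$ thinking goes back to \citet{nagel}, and the level-$1$ agents are those of
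strategic classification \citep{hardt}. Stable points and sensitivity were introduced by
\citet{perdomo}, whose convergence theorem is the case $\alpha_1=1$.

The technique in our lemma is classical. Bounding the distance between two minimizers by
playing quadratic growth against a Lipschitz difference of objectives is standard in
perturbation analysis \citep{bonnans} and in algorithmic stability
\citep{bousquet,shalev}. The closest work in performative prediction is that of
\citet{drusvyatskiy}. Their Lemma~2.2 is the estimate on loss differences that we use, and
they too analyze an iteration by comparing it with the problem at equilibrium. Our
contribution is to apply these ideas to each component of the mixture, which makes the
sensitivity analysis of the hierarchy unnecessary. We prove every estimate that we use.

Mixtures appear in other analyses of retraining. \citet{khorsandi} train on combinations of
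past distributions and show that this preserves the stable points. They also show that the
rate of \citet{perdomo} is tight. \citet[Lemma~3.1]{lee} bound the progress of one round
toward the stable point when the population has an exogenous component. Neither result
concerns the level-$k$ hierarchy.

\section{Setup}

We use the model of \citet{zhu}. All norms are Euclidean.

\paragraph{Learning platform.}
Models lie in a nonempty closed convex set $\Theta\subseteq\R^d$, and data points lie in a
subset $\cZ$ of a Euclidean space. Given a distribution $P$, the learner returns
\[
\cA(P)=\argmin_{\theta\in\Theta}R_P(\theta),\qquad
R_P(\theta)=\E_{z\sim P}[\ell(z,\theta)].
\]
The model presupposes that this is well defined: on the distributions to which $\cA$ is
applied, the risk is finite and its minimum is attained.

The loss is \emph{$\gamma$-strongly convex in $\theta$} if, for all $z\in\cZ$,
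$a,b\in\Theta$ and $s\in[0,1]$,
\begin{equation}\label{eq:convex}
\ell\big(z,(1-s)a+sb\big)\le(1-s)\ell(z,a)+s\ell(z,b)-\frac\gamma2s(1-s)\norm{a-b}^2.
\end{equation}
It is \emph{$\beta$-smooth in $z$} if it is differentiable in $\theta$ and
$\norm{\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(z',\theta)}\le\beta\norm{z-z'}$
for all $z,z',\theta$.

\paragraph{Strategic agents.}
An agent who reports $z$ under the model $\theta$ receives utility $u(z,\theta)$. We write
$\cD_1(\theta)$ for the distribution of reports when everyone best-responds to $\theta$.
This map is \emph{$\epsilon$-sensitive} if
\[
\cW\big(\cD_1(\theta),\cD_1(\theta')\big)\le\epsilon\norm{\theta-\theta'}
\qquad\text{for all }\theta,\theta'\in\Theta,
\]
where $\cW(P,Q)$ is the infimum of $\E\norm{z-z'}$ over all couplings of $z\sim P$ and
$z'\sim Q$.

\paragraph{Equilibria and learning dynamics.}
If deploying $\theta$ produces the distribution $\cD(\theta)$, then \emph{retraining} is the
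iteration $\theta_{t+1}=\cA(\cD(\theta_t))$. A model $\theta$ is \emph{stable} if
$\theta=\cA(\cD(\theta))$.

\section{Level-$k$ reasoning}

A level-$(k+1)$ thinker best-responds to the model trained on level-$k$ thinkers. The
distributions of the levels and of the whole population are therefore\footnote{Level $1$
responds to the deployed model $\theta$, as in the text and the proofs of \citet{zhu}.
Their displayed recursion is used for the higher levels.}
\begin{equation}\label{eq:levels}
\cD_{k+1}(\theta)=\cD_1\big(\cA(\cD_k(\theta))\big)\quad(k\ge1),
\qquad
\cD(\theta)=\sum_{k=1}^\infty\alpha_k\cD_k(\theta),
\end{equation}
where the shares $\alpha_k$ are nonnegative and sum to one.

\begin{theorem}[Level-$k$ retraining; \citealp{zhu}, Theorem~3]\label{thm:main}
Let $\ell$ be $\gamma$-strongly convex in $\theta$ and $\beta$-smooth in $z$, let $\cD_1$
be $\epsilon$-sensitive, and assume $q:=\epsilon\beta/\gamma<1$. There is a model
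$\theta^*$ which, for every choice of $(\alpha_k)_{k\ge1}$, is the unique stable point of
the population~\eqref{eq:levels}. From every $\theta_0\in\Theta$, retraining satisfies
\[
\norm{\theta_t-\theta^*}\le\Big(\sum_{k=1}^\infty\alpha_kq^k\Big)^t\norm{\theta_0-\theta^*}.
\]
\end{theorem}

The idea of the proof is that every agent, at whatever level, best-responds to some model.
With $T(\theta):=\cA(\cD_1(\theta))$, a level-$k$ thinker responds to $T^{k-1}(\theta)$.
Lemma~\ref{lem:compare} shows that the learner's distance from the fixed point of $T$ is at
most $q$ times the average distance of the models the agents respond to. Level $k$ thus
contributes $q\cdot q^{k-1}$ to the rate. The details are in Appendix~\ref{app:proofs}.

Since $\theta^*$ is constructed as the fixed point of $T$, we also recover Corollary~1 of
\citet{zhu}.

\begin{corollary}\label{cor:utility}
In the setting of Theorem~\ref{thm:main}, the equilibrium distribution $\cD(\theta^*)$ and
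the equilibrium utility $\E_{z\sim\cD(\theta^*)}[u(z,\theta^*)]$ do not depend on the
shares.
\end{corollary}

The usual quadratic example shows that the rate is exact for every mixture.

\begin{example}
Let $\Theta=\cZ=\R$, $\ell(z,\theta)=\frac\gamma2\theta^2-\beta z\theta$ and
$u(z,\theta)=-(z-\epsilon\theta)^2$. Then $\cA(P)=\frac\beta\gamma\E_P[z]$, and
$\cD_k(\theta)$ is the point mass at $\epsilon q^{k-1}\theta$. Hence $\theta^*=0$ and
$\theta_{t+1}=\big(\sum_k\alpha_kq^k\big)\theta_t$.
\end{example}

\section{Collective reasoning}\label{sec:collective}

We now turn to agents who choose a strategy together. Strategies are indexed by a parameter
$\eta$ in a convex subset of $\R^p$. The linearity assumption of \citet{zhu} says that the
resulting distribution $P_\eta$ is affine in $\eta$.\footnote{The parameter set has to be a
proper subset of $\R^p$, like the simplex in their example. On all of $\R^p$, the
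probability of each event would be a bounded affine function of $\eta$, hence constant, and
the function $U$ below could not be strongly concave.}
The collective maximizes
\[
U(\eta)=\E_{z\sim P_\eta}\big[u(z,\cA(P_\eta))\big],
\]
and we denote the maximizer by $\eta^\sharp$. At a selfish equilibrium $(\eta^*,\theta^*)$,
we have $\theta^*=\cA(P_{\eta^*})$, and $\eta^*$ maximizes $\E_{P_\eta}[u(z,\theta^*)]$.
Write $P^*=P_{\eta^*}$ and $P^\sharp=P_{\eta^\sharp}$. The benefit of coordination and the
alignment term are
\[
\mathrm B=U(\eta^\sharp)-U(\eta^*),\qquad
\Phi=\E_{P^*}[\nabla_\theta u(z,\theta^*)]^\top\,\mathbf H^{-1}\,
\E_{P^\sharp}[\nabla_\theta\ell(z,\theta^*)],
\]
where $\mathbf H=\E_{P^*}[\nabla^2_\theta\ell(z,\theta^*)]$.

Theorem~5 of \citet{zhu} asserts that $\mathrm B\le\Phi^2/(2\mu)$ when $U$ is
$\mu$-strongly concave. However, rescaling $\eta$ changes $\mu$ and leaves $\mathrm B$ and
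$\Phi$ as they are. The missing scale is $\delta:=\norm{\eta^\sharp-\eta^*}$.

To state the correction, we spell out the regularity on which their calculation relies.
Call an instance \emph{regular} if $\ell$ is convex in $\theta$, the point $\theta^*$ is
interior to $\Theta$, and $\mathbf H$ is invertible. We further require that, under $P^*$
and $P^\sharp$, the risk is $C^2$ and the expected utility is $C^1$ near $\theta^*$, with
derivatives that can be taken inside the expectation.

\begin{prop}[Corrected coordination bound]\label{prop:coord}
In a regular instance in which $U$ is $\mu$-strongly concave and $\delta>0$,
\[
\mathrm B\le-\Phi-\frac{\mu\delta^2}{2}\le\frac{\Phi^2}{2\mu\delta^2}.
\]
\end{prop}

The proof, in Appendix~\ref{app:coord}, follows their calculation and keeps track of
$\delta$. It gives the printed bound when $\delta\ge1$, and the case $\delta=0$ is trivial.
For every $\delta\in(0,1)$, Appendix~\ref{app:example} gives a regular instance that
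violates the printed bound.

\section{Conclusion}

The level-$k$ theorem rests on one fact about strongly convex learners: their distance from
the stable point is at most $q$ times the average distance of the models their users
respond to. The hierarchy enters only by specifying those models. Other descriptions of how
users forecast a platform can be inserted into the same inequality.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary result}\label{app:aux}

Recall that $T(\theta)=\cA(\cD_1(\theta))$ and $q=\epsilon\beta/\gamma$.

\begin{lemma}\label{lem:compare}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $P=\sum_k\alpha_k\cD_1(\phi_k)$ be a
finite or countable mixture with $\phi_k\in\Theta$. Then, for every $\psi\in\Theta$,
\[
\norm{\cA(P)-T(\psi)}\le q\sum_k\alpha_k\norm{\phi_k-\psi}.
\]
\end{lemma}

\begin{proof}
Put $Q=\cD_1(\psi)$, $a=\cA(P)$, $b=\cA(Q)$, $r=\norm{a-b}$ and
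$g(z)=\ell(z,a)-\ell(z,b)$.

Average~\eqref{eq:convex} over $z\sim P$. The left side is at least $R_P(a)$, so
$s\,\E_P[g]\le-\frac\gamma2s(1-s)r^2$. Dividing by $s$ and letting $s\downarrow0$ gives
$\E_P[g]\le-\frac\gamma2r^2$. Exchanging $(a,P)$ with $(b,Q)$ gives
$\E_Q[g]\ge\frac\gamma2r^2$.

The gradient of $\theta\mapsto\ell(z,\theta)-\ell(z',\theta)$ has norm at most
$\beta\norm{z-z'}$, so the mean value theorem gives $g(z)-g(z')\le\beta r\norm{z-z'}$.
Averaging over a coupling of $Q$ and $\cD_1(\phi_k)$ and taking the infimum, we get
$\E_Q[g]-\E_{\cD_1(\phi_k)}[g]\le\beta r\epsilon\norm{\phi_k-\psi}$. Therefore
\[
\gamma r^2\le\E_Q[g]-\E_P[g]
=\sum_k\alpha_k\big(\E_Q[g]-\E_{\cD_1(\phi_k)}[g]\big)
\le\epsilon\beta r\sum_k\alpha_k\norm{\phi_k-\psi},
\]
where the expectation splits because $g$ is $P$-integrable. If $r=0$ the claim is trivial.
Otherwise divide by $\gamma r$.
\end{proof}

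\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

With a single component, Lemma~\ref{lem:compare} says that $T$ is a $q$-contraction of the
closed set $\Theta$. Banach's theorem (a contraction of a nonempty complete metric space
has a fixed point) gives $\theta^*=T(\theta^*)$. This point does not involve the shares.

By~\eqref{eq:levels} and induction, $\cD_k(\theta)=\cD_1(T^{k-1}(\theta))$. The lemma with
$\phi_k=T^{k-1}(\theta)$ and $\psi=\theta^*$ gives, for every $\theta\in\Theta$,
\[
\norm{\cA(\cD(\theta))-\theta^*}
\le q\sum_{k=1}^\infty\alpha_k\norm{T^{k-1}(\theta)-\theta^*}
\le\Big(\sum_{k=1}^\infty\alpha_kq^k\Big)\norm{\theta-\theta^*}.
\]
Taking $\theta=\theta^*$ shows that $\theta^*$ is stable. Taking any stable $\theta$ shows
that $\theta=\theta^*$, because $\sum_k\alpha_kq^k\le q<1$. Taking
$\theta=\theta_0,\dots,\theta_{t-1}$ gives the rate. \qed

\subsection{Proof of Corollary~\ref{cor:utility}}

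For every $k$ we have $\cD_k(\theta^*)=\cD_1(T^{k-1}(\theta^*))=\cD_1(\theta^*)$. Hence
$\cD(\theta^*)=\cD_1(\theta^*)$ for all shares. \qed

\subsection{Proof of Proposition~\ref{prop:coord}}\label{app:coord}

For $s\in[0,1]$, the parameter $\eta_s=(1-s)\eta^*+s\eta^\sharp$ induces the distribution
$(1-s)P^*+sP^\sharp$. The learner's stationarity equation
\[
(1-s)\nabla R_{P^*}(\theta)+s\nabla R_{P^\sharp}(\theta)=0
\]
holds at $(s,\theta)=(0,\theta^*)$, where its Jacobian in $\theta$ is $\mathbf H$. The
implicit function theorem gives a locally unique $C^1$ solution $\theta(s)$ with
$\theta(0)=\theta^*$ and $\theta'(0)=-\mathbf H^{-1}\nabla R_{P^\sharp}(\theta^*)$. By
convexity, $\theta(s)=\cA(P_{\eta_s})$ for small $s\ge0$. For such $s$, the function
$e(s):=U(\eta_s)$ equals
$(1-s)\E_{P^*}[u(z,\theta(s))]+s\,\E_{P^\sharp}[u(z,\theta(s))]$. Its right derivative at
zero is
\[
e'(0)=\E_{P^\sharp}[u(z,\theta^*)]-\E_{P^*}[u(z,\theta^*)]-\Phi\le-\Phi,
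\]
since $\eta^*$ is a best response to $\theta^*$. The function $e$ is
$\mu\delta^2$-strongly concave on $[0,1]$, so
\[
\mathrm B=e(1)-e(0)\le e'(0)-\frac{\mu\delta^2}2\le-\Phi-\frac{\mu\delta^2}2.
\]
The second inequality of the proposition is a rearrangement of
$(\Phi+\mu\delta^2)^2\ge0$. \qed

\section{Example showing that the scale factor is needed}\label{app:example}

Fix $\delta\in(0,1)$ and $c\in(2\delta,2)$. Let $\Theta=\R$, and let the agents' original
data be uniform on $\cZ=[0,1]$. For $\eta\in[0,1]$, strategy $\eta$ reports $1$ if $z<\eta$
and $0$ otherwise. Then $P_\eta$ is Bernoulli with mean $\eta$, so it is affine in $\eta$.
Take
\[
\ell(z,\theta)=\tfrac12(\theta-z)^2,\qquad u(z,\theta)=c\theta-\theta^2-(c-2\delta)z.
\]

The learner returns the mean report. Against any fixed model, the unique best response is
to report $0$. Hence $\eta^*=\theta^*=0$, the instance is regular, and the hypotheses of
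Theorem~\ref{thm:main} hold with $\epsilon=0$.

The collective utility is $U(\eta)=2\delta\eta-\eta^2$, which is smooth and strongly
concave with $\mu=2$. Thus $\eta^\sharp=\delta$ and $\mathrm B=\delta^2$. Moreover,
$\mathbf H=1$, $\nabla_\theta u(z,0)=c$ and
$\E_{P^\sharp}[\nabla_\theta\ell(z,0)]=-\delta$, so $\Phi=-c\delta$. It follows that
\[
\frac{\Phi^2}{2\mu}=\frac{c^2\delta^2}{4}<\delta^2=\mathrm B,
\]
which contradicts the printed bound. The corrected bound $\Phi^2/(2\mu\delta^2)=c^2/4$
tends to $\mathrm B$ as $c\downarrow2\delta$, so its constant cannot be improved.

\end{document}
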